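# Second-order optimality conditions with the envelope-like effect in Hilbert spaces: generic sufficiency and the trace class

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vector optimization; Envelope-like effect; Weak solution; Firm solution; Trace class operator; Haar null set

**Abstract.** We study vector optimization problems on a separable Hilbert space whose objective contains the term $\frac12\|x\|^2$ and a linear perturbation. The other data depend on $x$ through a bounded operator $L$. They are $C^{1,1}$, and twice differentiable if their range space is infinite-dimensional. The constraint set is an arbitrary closed convex set. If $L$ is of trace class then, for all perturbations outside a Haar null set, the second-order necessary multiplier rule with the envelope-like term is sufficient for local firm optimality of order two. This holds at each feasible point where the constraint is metrically subregular and the objective value lies on a prescribed line (no restriction in the scalar case). For every $L$ not of trace class, the conclusion fails for some scalar quadratic problem with a convex constraint satisfying Slater's condition.

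## 1. Introduction

Second-order multiplier rules for nonpolyhedral constraints contain a curvature term. Kawasaki [13] discovered this *envelope-like effect*, and Cominetti [9] expressed it through second-order tangent sets of general convex sets. Gutiérrez–Jiménez–Novo [12] carried it to nonsmooth multiobjective programs. Tuan [19] obtained necessary rules of this kind for nonsmooth vector problems in Banach spaces. We ask when such a rule is also sufficient in infinite dimensions, with no regularity imposed on the convex set. The problem considered is

$$\min F_a(x):=f(Lx)+\big(\tfrac12\|x\|^2-\langle a,x\rangle\big)e,\quad\text{s.t. } g(Lx)\in K. \tag{P$_a$}$$

Here $X,V$ are separable Hilbert spaces, $L:X\to V$ is bounded and linear, $Y,Z$ are normed spaces, $f:V\to Y$ and $g:V\to Z$. The set $K\subset Z$ is nonempty, closed and convex. The space $Y$ is ordered by a closed convex cone $C\ne Y$ with $e\in\operatorname{int}C$, and $a\in X$ is a perturbation. This is the usual form of a regularized control problem.

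Bonnans–Cominetti–Shapiro [2] closed the gap between necessary and sufficient conditions for second-order regular sets, and Mohammadi–Mordukhovich–Sarabi [14] did so for parabolically regular sets in finite dimensions. Christof–Wachsmuth [8] obtained infinite-dimensional no-gap conditions by replacing the envelope-like term with an abstract curvature functional of the feasible set. Another approach discards a negligible set of perturbations. It was followed, in finite dimensions, by Spingarn–Rockafellar [17] for nonlinear programs and by Drusvyatskiy–Ioffe–Lewis [10] for semi-algebraic problems. Infinite-dimensional versions of Alexandrov's theorem are studied in [1,5,20]. They concern points of second-order differentiability, whereas for a non-negligible set of perturbations the stationary points may lie at singularities of the constraint.

We determine exactly when the generic approach works for (P$_a$): **the envelope-like rule is generically sufficient for all admissible data if and only if $L$ is of trace class**, that is, compact with summable singular values (Theorems 5.1 and 6.1). "Generically" means for $a$ outside a Haar null set, and the admissible data are those satisfying assumption (A) below. Sufficiency is asserted at points of metric subregularity and, for vector objectives, on one line of objective values at a time.

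The proofs borrow several classical devices: Macbeath regions (see [11]), the Calderón–Zygmund inequality [18], contact sets of paraboloids (see [6]), and nonlinear shifts of Gaussian measures in the spirit of Ramer [16].

Section 2 collects definitions and a Gaussian estimate. Section 3 studies convex functions along parabolas. Sections 4 and 5 treat necessary and sufficient conditions, respectively. Section 6 proves that the trace class assumption cannot be weakened.

## 2. Preliminaries and auxiliary results

We write $B$ for the closed unit ball of $\mathbb R^n$, $|E|$ for Lebesgue measure, and $\lesssim$ for inequality up to a constant factor. $T(K,z)$ and $N(K,z)$ are the tangent and normal cones. The support function is $\sigma(k^*,E)=\sup_{z\in E}\langle k^*,z\rangle$, with $\sigma(k^*,\emptyset)=-\infty$. For a differentiable function $\psi$ put
$$\psi_p(q)=\psi(p+q)-\psi(p)-\langle\nabla\psi(p),q\rangle .$$
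Our standing assumption is the following.

**(A)** The maps $f$ and $g$ are $C^{1,1}$ (their Fréchet derivatives are locally Lipschitz). Each of them is twice Fréchet differentiable or takes values in a finite-dimensional space.

**Definition 2.1.** Let $\tau=(t_k)$ with $t_k\to0^+$.

(a) The second-order tangent set of $K$ at $(z,v)$ along $\tau$ (see [4]) is
$$A^2_\tau(K,z,v)=\{\omega:\exists\,\omega_k\to\omega,\ z+t_kv+\tfrac12t_k^2\omega_k\in K\}.$$

(b) The second-order directional derivative of $g$ at $(v,w)$ along $\tau$ is the following limit, when it exists:
$$D^2_\tau g(v,w)=\lim_k 2t_k^{-2}\big(g(v+t_kw)-g(v)-t_kg'(v)w\big).$$

Each set $A^2_\tau$ is convex, and their union over $\tau$ is the second-order contingent set $T^2$. By (A), for given $(v,w)$, every $\tau$ has a subsequence along which the derivatives of both $f$ and $g$ exist.

**Definition 2.2.** Let $\mathcal F$ be the feasible set and $\bar x\in\mathcal F$.

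(a) $\bar x$ is a *local weak solution* if $F_a(x)-F_a(\bar x)\notin-\operatorname{int}C$ for $x\in\mathcal F$ near $\bar x$.

(b) $\bar x$ is a *local firm solution of order two* if, for some $c>0$, $d(F_a(x)-F_a(\bar x),-C)\ge c\|x-\bar x\|^2$ for $x\in\mathcal F$ near $\bar x$.

(c) The constraint is *metrically subregular* at $\bar x$ if, for some $\kappa$, $d(x,\mathcal F)\le\kappa\,d(g(Lx),K)$ for $x$ near $\bar x$.

Let $C_e^*$ be the weak* compact set of functionals that are nonnegative on $C$ and equal to $1$ at $e$. We use the scalarization (cf. [15])
$$\chi(y)=\inf\{s:y\in se-C\}=\max_{c^*\in C^*_e}\langle c^*,y\rangle,\qquad \Phi(x)=\chi(F_a(x)-F_a(\bar x)).$$
Property (a) means that $\Phi\ge0$ on $\mathcal F$ near $\bar x$. Property (b) means that $\Phi(x)\ge c\|x-\bar x\|^2$ there, for some $c>0$.

**Definition 2.3** ([7]). A subset of $X$ is *Haar null* if it lies in a universally measurable set all of whose translates are null for one Borel probability measure.

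Countable unions of Haar null sets are Haar null. In finite dimensions they are the Lebesgue null sets [7].

Fix an orthonormal basis $(e_j)$ of $X$ and numbers $s_j>0$ with $\sum s_j<\infty$. Put $x_j=\langle x,e_j\rangle$ and consider the dual pair of norms
$$\|x\|_s^2=\sum s_j^2x_j^2,\qquad \|x\|_{s*}^2=\sum x_j^2/s_j^2 .$$
Let $P_n$ be the projection onto $X_n=\operatorname{span}(e_1,\dots,e_n)$, let $Q_n=I-P_n$, and let $W_{n,m}=Q_nX_m$ for $m>n$. Let $\gamma$ be the Gaussian measure with an arbitrary mean $\bar a\in X$ and independent coordinates of variances $s_j$. By Fernique's theorem and dominated convergence, for each $b>0$,
$$\varepsilon_n(b):=\int\big(\exp(b\|Q_n(x-\bar a)\|)-1\big)\,d\gamma\to0\quad(n\to\infty).$$

**Lemma 2.1.** *Let $E,F\subset X$ be Borel, $W=W_{n,m}$, and $d:E\to W$ with $\|d(x)\|_{s*}\le b$. Suppose that $I-d$ is nonexpansive on each set $E\cap(x+W)$ and that its image contains $F$. Then $\gamma(F)\le\gamma(E)+\varepsilon_n(b)$.*

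**Proof.** The conditional density $\varrho$ of $\gamma$ on $x+W$ satisfies
$$\frac{\varrho(x-d)}{\varrho(x)}\le\exp\sum_j\frac{(x_j-\bar a_j)d_j}{s_j}\le\exp(b\|Q_n(x-\bar a)\|).$$
A nonexpansive map has Jacobian at most $1$. Apply the area formula on each fibre and integrate over the fibres. □

## 3. Convex functions along parabolas

### 3.1. A finite-dimensional tool

**Proposition 3.1.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex with a nonexpansive gradient. For almost every $p$, $\nabla\psi$ has a derivative $H$ at $p$ with the following property. For every $\xi\in\mathbb Q^n$ and $\varepsilon>0$ there are $t_k\to0^+$ and a bounded sequence $w_k$ such that the convex conjugate of $\psi_p$ satisfies*
$$\psi_p^*(t_kH\xi+t_k^2w_k)\le\big(\tfrac12\langle H\xi,\xi\rangle+\varepsilon\big)t_k^2 .$$

Differentiability alone gives this with a correction $o(t_k)$. Second-order tangent sets require $O(t_k^2)$.

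For $0<t\le\rho\le1$ put $\Psi=\psi/t^2+|\cdot|^2/\rho^2$ and
$$S(p)=\{q:\Psi_p(q)\le1\},\qquad M(p)=\{q:\Psi_p(q)+\Psi_p(-q)\le1\}.$$
These convex bodies depend continuously on $p$, and $\frac t2B\subset M(p)\subset S(p)\subset\rho B$. We have
$$\Psi_{p'}(q)+\Psi_{p'}(-q)=\Psi_p(p'-p+q)+\Psi_p(p'-p-q)-2\Psi_p(p'-p). \tag{1}$$
Hence, by convexity, for $c\ge1$,
$$\Psi_p(p'-p\pm q)\le c\ \Longrightarrow\ q/(2c)\in M(p'). \tag{2}$$

**Lemma 3.1.** (i) *If $p'-p\in\frac18M(p)$, then $\frac14M(p)\subset M(p')\subset4M(p)$.*

(ii) *For each ball $O$, $|\{p\in O:S(p)\not\subset NM(p)\}|\lesssim1/N$, uniformly in $t$ and $\rho$.*

**Proof.** (i) By (2), the first inclusion holds whenever $p'-p\in\frac12M(p)$. Under our hypothesis it gives $p-p'\in\frac12M(p')$, so $p$ and $p'$ can be exchanged.

(ii) Let $z+E$ be the John ellipsoid of $S(p)$, with $E=-E$, so that $z+E\subset S(p)\subset z+nE$. Call $p'$ a *centre* for $p$ if $p'-p\in z+\frac12E$.

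For such $p'$, (2) gives $\frac14E\subset M(p')$. If $q\in M(p')$, then (1) gives $p'-p\pm q\in3S(p)$, so $M(p')\subset3nE$. As $0\in S(p)$, we also have $S(p)\subset2nE\subset8nM(p')$. For $q\in\frac12E$, convexity gives $\langle\nabla\Psi(p')-\nabla\Psi(p),q\rangle\le1$, and therefore $\Psi_{p'}(p-p')\le4n$. Thus $p-p'$ belongs to the convex set
$$\Omega=\{q\in8nM(p'):\Psi_{p'}(q)\le4n\}\supset M(p').$$

Let $\eta=64n^2/N$; we may assume $\eta<1$. If $p-p'\in(1-\eta)\Omega$, then $p-p'+\eta M(p')\subset\Omega$. In that case (2) gives $\frac\eta{8n}M(p')\subset M(p)$, and so $S(p)\subset NM(p)$.

Consequently the exceptional points $p$ having a given centre $p'$ fill a set of measure at most $n\eta|\Omega|\lesssim|M(p')|/N$. On the other hand, the integral of $1/|M(p')|$ over the centres of a given $p$ is at least $(6n)^{-n}$. All centres lie in $O+B$, and Fubini's theorem proves (ii). □

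**Lemma 3.2.** *For $b,\varepsilon>0$ there is $\delta>0$ with the following property. Let $U\in C^{1,1}(B)$ and $v\in\mathbb R^n$ satisfy $|v|\le b$, $\|D^2U\|_{L^1}\le b$ and, for some constant $c$,*
$$\|\partial_vU-c\|_{L^1}+\|\partial_v^2U\|_{L^1}\le\delta .$$
*Then $|\nabla\partial_vU|\le\varepsilon$ on $\frac1{2\sqrt n}B$ outside a set of measure at most $\varepsilon$.*

**Proof.** If $|v|\le\varepsilon^2/b$, use Chebyshev's inequality. Otherwise rotate $v$ onto the first axis and subtract a linear function so that $c=0$. Constants below depend on $n,b,\varepsilon$, and $\delta\le1$.

On the cube $Q=[-n^{-1/2},n^{-1/2}]^n$, let $\bar U$ be the mean of $U$ in the first variable. Poincaré's inequality gives $\|U-\bar U\|_{L^1(Q)}\lesssim\delta$. Let $W$ be $U-\bar U$ multiplied by a smooth cutoff supported in $Q$ and equal to $1$ on $\frac12Q$. Then $\|\partial_1^2W\|_{L^1}\lesssim\delta$ and, by interpolation, $\|D^2W\|_{L^1}\lesssim1$.

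The Calderón–Zygmund inequality [18, Chs. II–III] states that
$$s\,|\{|\partial_i\partial_jW|>s\}|\lesssim\|\Delta W\|_{L^1}\quad(s>0)$$
for compactly supported $C^{1,1}$ functions. Applied to $W(\kappa y_1,y_2,\dots,y_n)$ with $\kappa=\delta^{-1/2}$, it gives, for $j\ge2$,
$$s\,|\{|\partial_1\partial_jW|>s\}|\lesssim\kappa\|\partial_1^2W\|_{L^1}+\kappa^{-1}\|D^2W\|_{L^1}\lesssim\sqrt\delta .$$
For $j=1$ use Chebyshev's inequality. Since $\partial_1W=\partial_1U$ on $\frac12Q$, the lemma follows. □

**Lemma 3.3.** *Let $|\xi|\le1/16$ and $r_t(p)=\nabla\psi(p+t\xi)-\nabla\psi(p)-tD^2\psi(p)\xi$. Then $t^{-2}\sup_{q\in S(p)}|\langle r_t(p),q\rangle|\to0$ locally in measure as $\rho\to0$, uniformly for $t\le\rho$.*

**Proof.** By Lemma 3.1(ii) we may replace $S(p)$ by $M(p)$. Let $\mathcal B$ be the set where the resulting quantity exceeds a fixed $\varepsilon>0$.

For $\beta\le\frac18$, let $\mathcal A_\beta h(p)$ be the mean of $h$ over $p+\beta M(p)$. By Lemma 3.1(i), the set of $p$ with $p'\in p+\beta M(p)$ contains $p'+\frac\beta4M(p')$ and lies in $p'+4\beta M(p')$. On this set $|M(p)|$ is comparable to $|M(p')|$. So, for $h\ge0$ and each ball $O$,
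$$\int_O\mathcal A_\beta h\lesssim\int_{O+B}h,\qquad\int_Oh\lesssim\int_{O+B}\mathcal A_\beta h. \tag{3}$$

Put
$$u(p)=t^{-2}\int_0^1\big(\psi(p+st\xi)-\psi(p)\big)\,ds,\qquad b_t(p)=t\partial_\xi u(p)=t^{-2}\psi_p(t\xi).$$
Then $\nabla b_t=r_t/t^2$ almost everywhere. Moreover $b_t\to b:=\frac12\partial_\xi^2\psi$ and $t\partial_\xi b_t\to0$, boundedly almost everywhere. Consider
$$m(p)=\inf_{c\in\mathbb R}\mathcal A_{1/8}\big(|b_t-c|+|t\partial_\xi b_t|\big)(p).$$
Approximate $b$ in $L^1_{\rm loc}$ by a continuous function and take its value at $p$ for $c$. Then (3) and $M(p)\subset\rho B$ show that $m\to0$ in $L^1_{\rm loc}$ as $\rho\to0$.

For a given $p$, John's theorem provides a linear map $\Lambda$ with $\Lambda B\subset\frac18M(p)\subset\sqrt n\Lambda B$. Set $U(y)=u(p+\Lambda y)$ and $v=\Lambda^{-1}t\xi$, so that $|v|\le\sqrt n$. For $s\in[0,1]$, the convex function $t^{-2}\psi_p(\Lambda y+st\xi)$ takes values in $[0,1]$ on $2B$. Its Hessian is therefore bounded in $L^1(B)$, and so $\|D^2U\|_{L^1(B)}\lesssim1$.

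Also $\partial_vU(y)=b_t(p+\Lambda y)$, so the quantity required to be small in Lemma 3.2 is $\lesssim m(p)$. Finally, $\frac1{16n}M(p)\subset\frac1{2\sqrt n}\Lambda B$, and $M(p')\subset32\sqrt n\Lambda B$ for $p'\in p+\frac1{16n}M(p)$. Lemma 3.2 thus shows that $\mathcal A_{1/(16n)}1_{\mathcal B}(p)$ is small whenever $m(p)$ is small, uniformly in $p,t,\rho$. By (3), $|\mathcal B\cap O|\to0$. □

**Proof of Proposition 3.1.** By countability and scaling, fix $\varepsilon$ and $\xi$ with $|\xi|\le1/16$. By Lemma 3.3 and Fatou's lemma, almost every $p$ admits a number $\rho$ and a sequence $t\to0^+$ along which $|\langle r_t,q\rangle|\le\varepsilon t^2$ on $S(p)$. By convexity of $\Psi_p$,
$$-\langle r_t,q\rangle/\varepsilon\le t^2+\psi_p(q)+t^2|q|^2/\rho^2\quad\text{for all }q .$$
The formula for the conjugate of a sum yields $-r_t/\varepsilon=d+y$ with $\psi_p^*(d)\le t^2$ and $|y|\le2t^2/\rho$.

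The vector $d_t=\nabla\psi_p(t\xi)=tH\xi+r_t$ satisfies $\psi_p^*(d_t)=\frac12t^2\langle H\xi,\xi\rangle+o(t^2)$. With $s=t/(1+\varepsilon)$ we obtain
$$\frac{d_t+\varepsilon d}{1+\varepsilon}=sH\xi+O(s^2),\qquad
\psi_p^*\Big(\frac{d_t+\varepsilon d}{1+\varepsilon}\Big)\le(1+\varepsilon)\big(\tfrac12\langle H\xi,\xi\rangle+\varepsilon+o(1)\big)s^2 .$$
Since $\varepsilon$ is arbitrary, the proposition follows. □

### 3.2. The trace class case

**Proposition 3.2.** *Let $L$ be of trace class. Let $\Theta:V\to\mathbb R$ be such that, near each point, $\Theta+\frac r2\|\cdot\|^2$ is convex and Lipschitz for some $r>0$. Put*
$$J_a(x)=\tfrac12\|x\|^2+\Theta(Lx)-\langle a,x\rangle .$$
*For $a$ outside a Haar null set, every $x$ with $J_a(x+d)\ge J_a(x)-o(\|d\|)$ has one of the following properties.*

(α) *$J_a(x+d)\ge J_a(x)+c\|d\|^2$ for some $c>0$ and all small $d$.*

(β) *There are $u\in X$, $c>0$, $t_k\to0^+$ and a bounded sequence $w_k$ with $J_a(x+t_ku+t_k^2w_k)\le J_a(x)-ct_k^2$.*

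**Proof.** We assume $\dim X=\infty$. Otherwise take $n_0=n=\dim X$ below, so that $Q_n=0$.

*Step 1: normalization.* Choose the basis so that $\|Lx\|^2=\sum\mu_j^2x_j^2$ with $\mu_j\ge0$ and $\sum\mu_j<\infty$. Put $s_j=\mu_j+2^{-j}$. By a countable covering, it suffices to consider $x$ in a bounded open convex set on which $\Theta(Lx)+\frac r2\|Lx\|^2$ is convex and Lipschitz for $\|\cdot\|_s$.

Choose $n_0$ with $r\mu_j^2\le\frac12$ for $j>n_0$. Put $P=P_{n_0}$ and $R=r\|L\|^2+1$. The function
$$\theta(x)=\Theta(Lx)+\frac r2\sum_{j>n_0}\mu_j^2x_j^2+\frac R2\|Px\|^2$$
is convex and Lipschitz for $\|\cdot\|_s$ on that set. Extend it to $X$ with these properties. Rescale the coordinates $j>n_0$ by $(1-r\mu_j^2)^{1/2}$, and rescale $a$ inversely; this preserves Haar null sets. We may thus assume that
$$J_a(x)=\phi(x)-\tfrac R2\|Px\|^2-\langle a,x\rangle,\qquad\phi=\theta+\tfrac12\|\cdot\|^2,$$
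where $\theta$ is convex and $b$-Lipschitz for $\|\cdot\|_s$.

The conjugate $\psi=\phi^*$ has a nonexpansive gradient. The points to be examined are $x=\nabla\psi(p)$ with
$$a=\Xi(p):=p-RP\nabla\psi(p).$$
For them $p-x\in\partial\theta(x)$, so $\|p-x\|_{s*}\le b$. Moreover
$$J_a(x+d)-J_a(x)=\psi_p^*(d)-\tfrac R2\|Pd\|^2,\qquad\psi_p^*(d)\ge\tfrac12\|d\|^2. \tag{4}$$

*Step 2: good slices.* For $n\ge n_0$ put
$$\theta_n(y)=\min_{h\in X_n}\big[\theta(y-h)+\tfrac12\|h\|^2\big].$$
This function is convex and $b$-Lipschitz for $\|\cdot\|_s$. On each slice $y+X_n$, the function $\frac12\|\cdot\|^2-\theta_n$ is, up to a constant, the conjugate of the restriction of $\phi$ to the slice.

For $0<\delta<1$, let $G_{n,\delta}$ be the set of $y$ such that:

(a) the conclusion of Proposition 3.1 holds for this slice function at $y$;

(b) for every $m>n$ there is $\zeta\in W_{n,m}$ with
$$\theta_n(y+h)\le\theta_n(y)+\langle\zeta,h\rangle+\tfrac\delta2\|h\|^2\quad(h\in W_{n,m}). \tag{5}$$

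Since $\phi$ is continuous, (a) can be expressed by countably many quantifiers and defines a Borel set. This set has full $\gamma$-measure by Fubini's theorem.

Let $E_m$ be the closed set where (5) holds for some $\zeta$. There $\zeta=\zeta(y)$ is the gradient of $\theta_n$ along $W_{n,m}$, and $\|\zeta\|_{s*}\le b$. Take $y_1,y_2\in E_m$ in one fibre. Compare (5) at $y_2$, for $h=(\zeta_1-\zeta_2)/\delta$, with the subgradient inequality at $y_1$, and symmetrize. The result is
$$\langle\zeta_1-\zeta_2,y_1-y_2\rangle\ge\|\zeta_1-\zeta_2\|^2/\delta .$$
Thus $y\mapsto y-\zeta(y)/\delta$ is nonexpansive on fibres. It maps $E_m$ onto $X$: a preimage of $z$ is obtained by maximizing $\theta_n-\frac\delta2\|\cdot-z\|^2$ on $z+W_{n,m}$. The sets $E_m$ decrease, so Lemma 2.1 gives
$$\gamma(G_{n,\delta})\ge1-\varepsilon_n(b/\delta). \tag{6}$$

*Step 3: almost every $p$ corresponds to a good slice.* Put $y_n(p)=P_np+Q_n\nabla\psi(p)$. This is the pointwise limit, as $m\to\infty$, of
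$$y_{n,m}(p)=p-P_mQ_n\big(p-\nabla\psi(p)\big).$$
The map $y_{n,m}$ is nonexpansive on the fibres of $W_{n,m}$. Its displacement is bounded, so it is onto by Brouwer's theorem. For closed $F$, Lemma 2.1 gives $\gamma(y_{n,m}^{-1}F)\ge\gamma(F)-\varepsilon_n(b)$. Since $\limsup_m y_{n,m}^{-1}F\subset y_n^{-1}F$, the same bound holds for $y_n$. Inner regularity and (6) now give
$$\gamma(y_n^{-1}G_{n,\delta})\to1\quad(n\to\infty).$$

Let $\mathcal P$ be the Borel set of $p$ with the following two properties:

- for every rational $\delta\in(0,1)$ there is $n\ge n_0$ with $y_n(p)\in G_{n,\delta}$;
- the restriction of $P\nabla\psi$ to $p+X_{n_0}$ has a derivative $H_0$ at $p$.

Then $\gamma(\mathcal P)=1$. Let $\mathcal N$ be the image under $\Xi$ of
$$(X\setminus\mathcal P)\cup\{p\in\mathcal P:\det(I-RH_0)=0\}.$$
This image is analytic, hence universally measurable. The map $\Xi$ is Lipschitz and preserves each fibre $p+X_{n_0}$. The area formula and Fubini's theorem therefore give $\gamma(\mathcal N)=0$. The set $\mathcal N$ does not depend on the mean of $\gamma$, so it is Haar null.

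*Step 4: the alternative.* Let $a=\Xi(p)\notin\mathcal N$ and $x=\nabla\psi(p)$. The matrix $H_0$ is symmetric and does not have the eigenvalue $1/R$.

Suppose that all its eigenvalues are smaller than $1/R$. For some $R'>R$ we then have $\psi_p(q)\le\|q\|^2/(2R')$ for small $q\in X_{n_0}$. Hence $\psi_p^*(d)\ge\frac{R'}2\|Pd\|^2$ for small $d$, and (4) gives (α).

Otherwise there are a rational vector $\xi\in X_{n_0}$ and a rational $\delta\in(0,1)$ with
$$R\big(\langle H_0\xi,\xi\rangle-\delta\|\xi\|^2\big)>\|\xi\|^2 .$$
Choose $n$ with $y=y_n(p)\in G_{n,\delta}$. The vector $p-x$ is a subgradient of $\theta_n$ at $y$. Put
$$\Delta(h)=\theta_n(y+h)-\theta_n(y)-\langle p-x,h\rangle .$$
By (5), $\Delta(h)\le\frac\delta2\|h\|^2$ on $Q_nX$. Computing the Moreau envelope $\frac12\|\cdot\|^2-\psi$ of $\theta$ first over $X_n$ and then over $Q_nX$ gives
$$\tfrac12\|q\|^2-\psi_p(q)=\min_{h\in Q_nX}\big[\Delta(q+h)+\tfrac12\|h\|^2\big]\quad(q\in X_n).$$
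For such $q$ and $h$, convexity yields
$$\Delta((1-\delta)q)\le(1-\delta)\Delta(q+h)+\delta\Delta\big(-\tfrac{1-\delta}\delta h\big)\le(1-\delta)\big[\Delta(q+h)+\tfrac12\|h\|^2\big].$$

Let $H$ be the Hessian of the slice function at $y$, and let $\alpha=\langle H\xi,\xi\rangle\ge0$. Taking $q=t\xi$ and letting $t\to0$, we get
$$(1-\delta)(\|\xi\|^2-\alpha)\le\|\xi\|^2-\langle H_0\xi,\xi\rangle .$$
Hence $R\alpha>\|\xi\|^2$.

The conjugate appearing in (a) is the restriction of $\psi_p^*$ to $X_n$. For $u=H\xi$ we have $\|Pu\|\ge\alpha/\|\xi\|$. By (a) and (4), for each $\varepsilon>0$ there are $t_k\to0^+$ and bounded $w_k$ with
$$\limsup_k\frac{J_a(x+t_ku+t_k^2w_k)-J_a(x)}{t_k^2}\le\frac\alpha2\Big(1-\frac{R\alpha}{\|\xi\|^2}\Big)+\varepsilon .$$
For small $\varepsilon$ this is (β). □

## 4. Second-order necessary optimality conditions

Let $\bar x\in\mathcal F$, $\bar z=g(L\bar x)$, $F'=F_a'(\bar x)$ and $G'=g'(L\bar x)L$. A *multiplier* is a pair $(c^*,k^*)\in C_e^*\times N(K,\bar z)$ with
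$$c^*\circ F'+k^*\circ G'=0 .$$
A direction $u$ is *critical* if $F'u\in-C$ and $G'u\in T(K,\bar z)$. In that case $\langle c^*,F'u\rangle=\langle k^*,G'u\rangle=0$ for every multiplier.

**Definition 4.1.** For $c\ge0$, the *rule* $(\mathrm R_c)$ holds at $\bar x$ if a multiplier exists and the following is true. Whenever $u$ is critical and $(y,z)=D^2_\tau(f,g)(L\bar x,Lu)$ exists for some $\tau$, there is a multiplier with
$$\|u\|^2+\langle c^*,y\rangle+\langle k^*,z\rangle-\sigma\big(k^*,A^2_\tau(K,\bar z,G'u)\big)\ge c\|u\|^2 .$$

The term $\sigma$ is the envelope-like term. The next statement is a variant of known rules [4,9,12,19], and we include its short proof.

**Proposition 4.1.** *Let the constraint be metrically subregular at $\bar x$. If $\bar x$ is a local weak solution, then $(\mathrm R_0)$ holds. If it is a local firm solution of order two, then $(\mathrm R_c)$ holds for some $c>0$.*

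**Proof.** We have $\Phi(x)\ge\frac c2\|x-\bar x\|^2$ on $\mathcal F$ near $\bar x$, with $c=0$ or $c>0$, respectively. By subregularity there is $N$ with
$$\Phi(x)+Nd(g(Lx),K)\ge\tfrac c2\|x-\bar x\|^2\quad\text{near }\bar x .$$
Let $u,\tau,y,z$ be as in Definition 4.1, with $A_\tau^2\ne\emptyset$. Insert $x=\bar x+t_ku+\frac12t_k^2w$ and use $\chi(F'u)\le0$. In the limit,
$$(1-c)\|u\|^2+\chi(F'w+y)+N\|G'w+z-\omega\|\ge0\quad(w\in X,\ \omega\in A_\tau^2).$$
The minimax theorem provides $c^*\in C_e^*$ and $k^*$ with $\|k^*\|\le N$ such that
$$(1-c)\|u\|^2+\langle c^*,F'w+y\rangle+\langle k^*,G'w+z-\omega\rangle\ge0$$
for all these $w$ and $\omega$. Varying $w$ gives $c^*\circ F'+k^*\circ G'=0$. Since $A^2_\tau+\mathbb R_+(K-\bar z)\subset A^2_\tau$, we also get $k^*\in N(K,\bar z)$. The required inequality follows.

The case $u=0$ produces a multiplier. When $A^2_\tau=\emptyset$, any multiplier will do. □

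## 5. Second-order sufficient optimality conditions

**Theorem 5.1.** *Assume (A), let $L$ be of trace class, and fix $\bar y\in Y$. There is a Haar null set $\mathcal N\subset X$ with the following property. Let $a\notin\mathcal N$, and let $\bar x$ be any feasible point at which the constraint is metrically subregular and $F_a(\bar x)\in\bar y+\mathbb Re$. Then the following are equivalent:*

(i) *$\bar x$ is a local weak solution of* (P$_a$);

(ii) *$(\mathrm R_0)$ holds at $\bar x$;*

(iii) *$(\mathrm R_c)$ holds at $\bar x$ for some $c>0$;*

(iv) *$\bar x$ is a local firm solution of order two.*

*If $Y=\mathbb R$, the condition involving $\bar y$ is automatic.*

**Proof.** For $N\in\mathbb N$ put
$$\Theta_N(v)=\chi(f(v)-\bar y)+Nd(g(v),K).$$
This is a convex Lipschitz function of a $C^{1,1}$ map, so it satisfies the hypothesis of Proposition 3.2. Let $\mathcal N$ be the union of the resulting Haar null sets.

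The implications (iv)⇒(iii)⇒(ii) and (iv)⇒(i)⇒(ii) are trivial or follow from Proposition 4.1. Assume (ii) and fix a multiplier $(c^*,k^*)$. Then
$$\Phi(x)+\|k^*\|d(g(Lx),K)\ge\langle c^*,F_a(x)-F_a(\bar x)\rangle+\langle k^*,g(Lx)-\bar z\rangle\ge-O(\|x-\bar x\|^2). \tag{7}$$
Take $N>\|k^*\|+2\kappa l$, where $l$ is a local Lipschitz constant of $\Phi$. Since $f(L\bar x)\in\bar y+\mathbb Re$, the function $J_a$ associated with $\Theta_N$ satisfies
$$J_a(x)-J_a(\bar x)=\Phi(x)+Nd(g(Lx),K).$$
By (7), Proposition 3.2 applies at $\bar x$. Property (α) gives (iv), so it remains to exclude (β).

Suppose that $x_k=\bar x+t_ku+O(t_k^2)$ satisfies
$$\Phi(x_k)+Nd_k\le-ct_k^2,\qquad d_k=d(g(Lx_k),K).$$
By (7), $d_k=O(t_k^2)$. Choose feasible $\hat x_k$ with $\|\hat x_k-x_k\|\le2\kappa d_k$. Then
$$\Phi(\hat x_k)\le-ct_k^2,\qquad\hat x_k=\bar x+t_ku+\tfrac12t_k^2w_k,$$
with $w_k$ bounded. In particular $u$ is critical.

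Pass to a subsequence $\tau$ along which $w_k\rightharpoonup w$ and $(y,z)=D_\tau^2(f,g)(L\bar x,Lu)$ exists. As $L$ is compact, $Lw_k\to Lw$. Therefore
$$\omega:=G'w+z\in A_\tau^2(K,\bar z,G'u).$$
For every multiplier $(c^*,k^*)$,
$$\|u\|^2+\langle c^*,y\rangle+\langle k^*,z-\omega\rangle=\lim_k\frac{2\langle c^*,F_a(\hat x_k)-F_a(\bar x)\rangle}{t_k^2}\le-2c .$$
This contradicts $(\mathrm R_0)$. □

**Example 5.1.** For $x\in L^2(0,1;\mathbb R^d)$ let $q$ solve $\ddot q=b(q)+x$ with $q(0)=\dot q(0)=0$. Consider
$$\min\int_0^1\big(\tfrac12|x|^2+j(t,q)-a\cdot x\big)\,dt,\quad\text{s.t. } h(t,q(t))\in K_0\ \text{ for all }t .$$
Here $b,j,h$ are smooth, $b'$ is bounded, and $K_0\subset\mathbb R^m$ is closed and convex.

Let $L$ be double integration with values in $V=H^{3/4}\subset C[0,1]$. Its singular values are of order $k^{-5/4}$, and $q\in C[0,1]$ is a $C^2$ function of $Lx$. So Theorem 5.1 applies. For $a$ outside a Haar null set, $(\mathrm R_0)$ characterizes local optimality and quadratic growth at every feasible control where the constraint is metrically subregular.

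The no-gap theory of Bonnans–Hermant [3] applies to individual problems with a scalar state constraint and finitely many junction points. Here the statement is generic, but the contact set and $K_0$ are arbitrary.

## 6. Necessity of the trace class assumption

**Theorem 6.1.** *Let $L:X\to V$ be bounded and not of trace class. Take $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, $Z=V$ and $g=I$. There are a quadratic polynomial $f$, a closed convex set $K$ with $LX\cap\operatorname{int}K\ne\emptyset$, and a Borel set $\mathcal G\subset X$ that is not Haar null, with the following properties.*

*The constraint is metrically subregular at every feasible point. For every $a\in\mathcal G$ there is a feasible point $\bar x$ that is not a local solution, although it has a multiplier $(1,k^*)$ with*
$$F_a''(\bar x)(u,u)-\sigma\big(k^*,T^2(K,L\bar x,Lu)\big)\ge\tfrac23\|u\|^2\quad\text{for every critical }u. \tag{8}$$
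*In particular, $(\mathrm R_{2/3})$ holds at $\bar x$.*

The construction puts the stationary point on infinitely many narrow ridges at once. The ridges oscillate. Their contributions to the curvature nearly cancel, while their deviations from a parabola add up.

**Proof.** *Step 1: coordinates and parameters.* There are orthonormal sequences $(e_j)_{j\ge-1}$ in $X$ and $(v_j)_{j\ge-1}$ in $V$ with
$$L^*v_j=\mu_je_j,\qquad\mu_j>0,\qquad\sum\mu_j=\infty .$$
For compact $L$, use the singular value decomposition. Otherwise $L^*$ is bounded below on an infinite-dimensional subspace. In that subspace choose the $v_j$ successively, with mutually orthogonal images under $L^*$.

Write $[v]_j=\langle v,v_j\rangle/\mu_j$, so that $[Lx]_j=x_j$. Decompose $x=(x_{-1},x_0,x',x'')$, where $x'=(x_j)_{j\ge1}$ and $x''$ is orthogonal to all $e_j$.

Split $\{1,2,\dots\}$ into consecutive finite blocks $B_k$, $k\ge1$. Below, $k$ denotes the block containing $j$. Put
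$$p_j=2^{-k}\min(\mu_j,1),\qquad n_k=\sum_{j\in B_k}p_j,\qquad\epsilon_k=n_k^{-7/8},$$
$$r_j=\sqrt{p_j/n_k},\qquad\kappa_j=p_jr_j,\qquad\rho_j=2^{-k-3}r_j,\qquad w_j=p_j\rho_j .$$
Since $\sum\mu_j=\infty$, we can choose the blocks so that $\sum n_k^{-1/8}$ is smaller than any prescribed absolute constant. We have
$$\sum_{j\in B_k}r_j^2=1,\qquad\sum_j\kappa_j^2\le\tfrac13,\qquad\sum_j\kappa_j^2/\mu_j^2\le\tfrac13. \tag{9}$$

Next choose $\delta_k>0$ so small that the numbers $c_j=\delta_k/w_j$ satisfy $\sum c_j^2\le1/100$, and so that
$$t_k=\delta_k\sqrt{\epsilon_k}/(2n_k^2)$$
decreases to $0$. Finally choose $\ell_k>0$ with
$$\delta_k/\ell_k\in2\pi\mathbb N,\qquad\ell_k\le\delta_k/n_k^2,\qquad7\,\#B_k\,\ell_k\le\min(t_{k+1}^2,2^{-k}). \tag{10}$$

*Step 2: the problem.* Call the multiples of $w_j$ in $[-\kappa_j,\kappa_j]$ *nodes*, and the open intervals between them *cells*. Let $\Omega_j(y)$ be the piecewise linear interpolant of $y^2/(2p_j)$ at the nodes, plus $\frac52\epsilon_kc_j^2y^2$. Its derivative jumps by $\rho_j$ at interior nodes.

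Let $\Gamma(\alpha,\zeta)=\sin(\alpha+2\zeta)-\sin(\alpha+\zeta)$. For $\xi\in\mathbb R$ and $y\in\mathcal Y=\prod_{j\ge1}[-\kappa_j,\kappa_j]$ put
$$s(\xi,y)=\xi^2+\sum_j\Big[\epsilon_k\ell_k^2\,\Gamma\Big(\frac\xi{\ell_k},\frac{c_jy_j}{\ell_k}\Big)-\Omega_j(y_j)\Big].$$
This series and its $\xi$-derivative converge uniformly. The oscillating term vanishes when $y_j$ is a node. Since $|\Gamma_{\zeta\zeta}|\le5$, the function $s$ is concave in $y$. Moreover
$$|s_\xi-2\xi|\le1,\qquad|s_\xi(\xi,y)-s_\xi(\xi,\tilde y)|\le\|y-\tilde y\|. \tag{11}$$

Let $\hat s(\cdot,y)$ be the convex envelope of $s(\cdot,y)$, and define
$$\theta(v)=\sup_{y\in\mathcal Y}\Big(\hat s([v]_0,y)+\sum_{j\ge1}y_j[v]_j\Big),\qquad K=\{v:\theta(v)\le[v]_{-1}\},$$
$$f(v)=[v]_{-1}-\tfrac12[v]_{-1}^2-\tfrac{11}2[v]_0^2 .$$
By (9), $\theta$ is convex and locally Lipschitz. Increasing $x_{-1}$ proves both Slater's condition and metric subregularity. With $\nu=1-a_{-1}$,
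$$F_a(x)=\nu x_{-1}-5x_0^2-a_0x_0+\tfrac12\|x'\|^2-\langle a',x'\rangle+\tfrac12\|x''\|^2-\langle a'',x''\rangle .$$
We consider only $\|a\|\le\frac12$, so $\nu\in[\frac12,\frac32]$.

*Step 3: the set $\mathcal G$.* Let $y_j^0$ maximize $a_jy-\frac\nu2y^2-\Omega_j(y)$ on $[-\kappa_j,\kappa_j]$. Let $I_k$ be the set of $j\in B_k$ for which $y_j^0$ is not a node. Let $\mathcal G$ be the Borel set of $a$, $\|a\|\le\frac12$, such that for every $k$:

- $\#I_k\ge n_k/20$;
- for $j\in I_k$, the distance from $y_j^0$ to the nodes is at least $w_j/n_k^2$;
- $\big|\sum_{j\in I_k}\exp(\mathrm i\,mc_jy_j^0/\ell_k)\big|\le n_k^{3/4}$ for $m=1,2,3,4$.

Fix $\bar a$ with $\|\bar a\|\le\frac14$. Let $a=\bar a+b$, where the $b_j$, $j\ge1$, are independent and uniform on $[-2\rho_j,2\rho_j]$, and the other components of $b$ vanish. Then $\|b\|<\frac14$.

Put $\nu_j=\nu+5\epsilon_kc_j^2\in[\frac12,2]$. The values of $a_j$ for which $j\in I_k$ form intervals of length $\nu_jw_j$, one for each cell, separated by gaps of length $\rho_j$. On each interval, $y_j^0$ is affine in $a_j$ with slope $1/\nu_j$. The range of $a_j$ meets at most five of these intervals. If $|\bar a_j|\le r_j/2$, it contains a full period of the pattern. Hence
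$$\Pr(j\in I_k)\le3p_j,\qquad\text{and}\qquad\Pr(j\in I_k)\ge p_j/8\ \text{ if }|\bar a_j|\le r_j/2 .$$

The indices with $|\bar a_j|>r_j/2$ have $\sum r_j^2\le\frac14$. So $\#I_k$ has mean at least $3n_k/32$ and variance at most $3n_k$. The second condition fails with probability $O(1/n_k)$. Integrating over the at most five intervals shows that each exponential sum has mean of modulus at most $5n_k\ell_k/\delta_k\le1$. Its variance is at most $3n_k$.

By Chebyshev's inequality, the conditions for block $k$ fail with probability $O(n_k^{-1/2})$. By the choice of the blocks,
$$\Pr(\bar a+b\in\mathcal G)\ge\tfrac12\quad\text{whenever }\|\bar a\|\le\tfrac14 .$$
Every Borel probability measure has a translate that charges this ball. By Fubini's theorem, the measure therefore charges some translate of $\mathcal G$. Thus $\mathcal G$ is not Haar null.

*Step 4: a stationary point that is not a solution.* Fix $a\in\mathcal G$. Let $y(\xi)$ be the maximizer in
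$$m(\xi)=\max_{y\in\mathcal Y}\big[s(\xi,y)+\langle a',y\rangle-\tfrac\nu2\|y\|^2\big].$$
By strong concavity and (11), it is continuous in $\xi$. The $y_j$-derivative of the oscillating term is at most $3\ell_kc_j$ in modulus, so
$$|y_j(\xi)-y_j^0|\le6\ell_kc_j\le w_j/(2n_k^2). \tag{12}$$
The phases $\zeta_j=c_jy_j(\xi)/\ell_k$ thus differ from those in the definition of $\mathcal G$ by at most $6\sum c_j^2\le0.06$ in total. It follows that
$$\Big|\sum_{j\in B_k}\big(\exp(2\mathrm i\zeta_j)-\exp(\mathrm i\zeta_j)\big)\Big|\le3n_k^{3/4}.$$
As $3\sum n_k^{-1/8}\le1$, the function $s(\cdot,y(\xi))$ is $C^2$, with second derivative in $[1,3]$ everywhere. Furthermore,
$$\Gamma_{\alpha\zeta}^2=\tfrac52-2\cos\zeta-\tfrac12\cos(2\alpha+2\zeta)+2\cos(2\alpha+3\zeta)-2\cos(2\alpha+4\zeta),$$
so
$$A_k^2:=\epsilon_k\sum_{j\in I_k}\Gamma_{\alpha\zeta}(\xi/\ell_k,\zeta_j)^2\ge n_k^{1/8}/10\to\infty. \tag{13}$$

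Define $x(\xi)$ by
$$x_0=\xi,\qquad x'=a'-\nu y(\xi),\qquad x''=a'',\qquad x_{-1}=s(\xi,y(\xi))+\langle y(\xi),x'\rangle .$$
By concavity, $y(\xi)$ maximizes $s(\xi,\cdot)+\langle\cdot,x'\rangle$. Also $\hat s\le s$, with equality for $y=y(\xi)$. Hence $\theta(Lx(\xi))=x_{-1}$. So $x(\cdot)$ is a continuous feasible curve, and
$$F_a(x(\xi))=\nu m(\xi)-5\xi^2-a_0\xi+\text{const}.$$

By (11) and the intermediate value theorem, there is $\xi$ with
$$\nu s_\xi(\xi,y(\xi))=10\xi+a_0 .$$
Fix this $\xi$, and put $\bar x=x(\xi)$, $y=y(\xi)$ and $y_0=s_\xi(\xi,y)$. Then
$$k^*=\nu\Big(\sum_{j\ge0}y_j[\cdot]_j-[\cdot]_{-1}\Big)$$
belongs to $N(K,L\bar x)$, and $(1,k^*)$ is a multiplier.

By (11), strong concavity and $s_{\xi\xi}(\cdot,y)\le3$,
$$m(\xi+t)\le m(\xi)+ty_0+\tfrac32t^2+\sup_{r\ge0}\big(|t|r-\tfrac\nu2r^2\big).$$
Therefore $F_a(x(\xi+t))\le F_a(\bar x)-2t^2$, and $\bar x$ is not a local solution.

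*Step 5: no parabola detects the descent.* Let $u$ be critical with $T^2(K,L\bar x,Lu)\ne\emptyset$. We claim that $u_0=0$.

Along some sequence $t\to0^+$ there are $d=tLu+O(t^2)$ with $L\bar x+d\in K$. Since $\langle k^*,Lu\rangle=0$, there is a constant $M$ with
$$\Delta:=\theta(L\bar x+d)-\theta(L\bar x)-\sum_{j\ge0}y_j[d]_j\le Mt^2. \tag{14}$$
For $j\in I_k$ put $\beta_j=\sqrt{\epsilon_k}\,\Gamma_{\alpha\zeta}(\xi/\ell_k,\zeta_j)/A_k$, so that $\sum_{I_k}\beta_j^2=1$. Define
$$\Lambda_k=\sum_{j\in I_k}\frac{\beta_ju_j}{c_j\sqrt{\epsilon_k}},\qquad y_j^\pm=y_j\pm\frac{t\beta_j}{c_j\sqrt{\epsilon_k}}\quad(j\in I_k),$$
and let $y_j^\pm=y_j$ for all other $j$. For $t\le t_k$, (12) shows that $y_j^\pm$ stays in the closed cell containing $y_j$ for each $j\in I_k$. We test the supremum defining $\theta$ with $y^\pm$ in two ways.

First fix $k$ and let $t\to0$. The functions $s(\cdot,y^\pm)$ remain convex, so they equal $\hat s(\cdot,y^\pm)$. For $j\in I_k$, at $(\xi,y)$,
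$$s_{y_j}=-\bar x_j,\qquad s_{\xi y_j}=\epsilon_kc_j\Gamma_{\alpha\zeta},\qquad|s_{y_jy_j}|\le10\epsilon_kc_j^2 .$$
Taylor's formula gives $\Delta\ge\big(|\Lambda_k+u_0A_k|-5\big)t^2+o(t^2)$. By (14),
$$|\Lambda_k+u_0A_k|\le M+5\quad\text{for every }k. \tag{15}$$

Next, for a small $t$ of the sequence, choose $k$ with $t_{k+1}\le t\le t_k$. The convex function
$$s(\cdot,y)-\sum_{j\in I_k}\big(\Omega_j(y_j^\pm)-\Omega_j(y_j)\big)-4\,\#B_k\,\ell_k^2$$
is a minorant of $s(\cdot,y^\pm)$, hence of $\hat s(\cdot,y^\pm)$. Also $|\bar x_j-\Omega_j'(y_j)|\le3\ell_k$ for $j\in I_k$. Consequently
$$\Delta\ge\sum_{j\in I_k}(y_j^\pm-y_j)[d]_j-\tfrac52t^2-7\,\#B_k\,\ell_k .$$
By (9), the sum equals $\pm t^2\Lambda_k+O(t^2)$, uniformly in $k$. By (10), the last term is at most $t^2$. So (14) bounds $\Lambda_k$ along infinitely many $k$. Together with (13) and (15), this forces $u_0=0$.

Now $u_{-1}=\langle y,u'\rangle$, so $u_{-1}^2\le\frac13\|u\|^2$ by (9). Hence
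$$F_a''(\bar x)(u,u)=\|u\|^2-u_{-1}^2\ge\tfrac23\|u\|^2 .$$
Since $\sigma(k^*,T^2(K,L\bar x,Lu))\le0$, (8) holds for this $u$. For critical directions with an empty second-order contingent set, (8) is trivial. □

**Corollary 6.1.** *For a bounded operator $L$ between separable Hilbert spaces, the conclusion of Theorem 5.1 holds for all problems* (P$_a$) *satisfying (A) if and only if $L$ is of trace class.*

**Remark 6.1.** Compactness of $L$, or even the Hilbert–Schmidt property, is therefore not enough. The corollary concerns all convex sets $K$ together. For a particular $K$, the rule may be sufficient under weaker assumptions on $L$.
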